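\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand\subscr[2]{#1_{\textup{#2}}}
\newcommand\Gcl{\subscr{\mathbb{G}}{cl}}
\newcommand\Vcl{\subscr{V}{cl}}
\newcommand\Lcl{\subscr{L}{cl}}
\newcommand\Mcl{\subscr{M}{cl}}
\newcommand\Hcl{\subscr{H}{cl}}
\newcommand\ushp{\subscr{u}{shp}}

\title{Energy shaping with one degree of underactuation, an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Gharesifard's theorem that a simple mechanical
control system with one degree of underactuation, linearly controllable at
an equilibrium, is stabilizable there by energy shaping without gyroscopic
forces. As in the original, the feedback is local, the closed-loop metric
may be indefinite, and the stability provided by shaping alone is that of
the linearization. The closed-loop Lagrangian is written down explicitly,
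and no integrability theory is used. An additional feedback, linear in the
velocities, is shown to make the equilibrium of the nonlinear system locally
exponentially stable.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{ENERGY SHAPING WITH ONE DEGREE OF UNDERACTUATION}{ENERGY SHAPING
WITH ONE DEGREE OF UNDERACTUATION}

\section{Introduction}
Energy shaping stabilizes a mechanical system by using feedback to turn it
into another mechanical system, with a more favorable kinetic and potential
energy. Shaping of the potential goes back to Takegaki and
Arimoto~\cite{TA}. Shaping of the total energy was developed as the method
of controlled Lagrangians~\cite{BLM,BCLM} and, on the Hamiltonian side, as
IDA-PBC~\cite{OSGB}. For an underactuated system, the achievable energies
are the solutions of a system of partial differential equations, the
matching equations. The $\lambda$-method of Auckly, Kapitanski and
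White~\cite{AKW} reduces these to a sequence of linear systems. For linear
mechanical systems the problem is algebraic, see~\cite{Andreev,Zenkov}.

The nonlinear problem is best understood for one degree of underactuation.
If gyroscopic forces are allowed in the closed loop, Chang~\cite{Chang}
characterizes the systems for which a positive-definite energy is
achievable, by solving the matching equations with initial data taken from
the linear problem. Grillo, Salomone and Zuccalli~\cite{GSZ} integrate those
equations by quadratures. Without gyroscopic forces there are more equations
to satisfy, and a positive-definite energy may be out of reach.
Gharesifard~\cite[Theorem~4.3]{G} showed that linear controllability is
nevertheless sufficient for stabilization, provided that the closed-loop
metric is allowed to be indefinite. His argument uses the $\lambda$-method,
the formal integrability results of~\cite{Lewis,GLM}, which rest on
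Goldschmidt's theory, and eigenvalue assignment for linear mechanical
systems.

In this paper we prove that theorem using only the flow-box theorem and the
trace and determinant of a $2\times2$ matrix. Adding to the Lagrangian a
function of the actuated coordinates and their velocities does not change
the unactuated equation of motion, so such an addition can be produced by
feedback. Controllability implies that, to first order, the unactuated
coordinate is coupled to an actuated one. We tune the mass and the stiffness
of this one coordinate and decouple all the others. The argument applies to
smooth as well as analytic systems, and a few more lines give local
exponential stability after a velocity feedback is added.

Two ingredients come from earlier work. Lagrangians of the kind just
described are among the \emph{basic solutions} of the matching equations
noted by Auckly and Kapitanski~\cite{AK}. The idea of keeping the first rows
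of the linearized data and varying the remaining blocks is that
of~\cite[Proposition~4.2]{G}. Our contribution is to observe that basic
solutions with constant coefficients already give the whole theorem, and to
reduce the choice of these coefficients to explicit formulas. No result of
these papers is used in our proofs.

Section~\ref{sec:problem} fixes the definitions, and
Section~\ref{sec:basic} constructs the feedbacks. The theorem is proved in
Section~\ref{sec:main} and is applied to the example of~\cite{G} in
Section~\ref{sec:example}.

\medskip\noindent
\textbf{Notation.} All data are of class $C^\infty$; if they are analytic,
then so is everything that we construct. For a nondegenerate symmetric
$(0,2)$-tensor $\mathbb{G}$, the map
$\mathbb{G}^\flat:\mathsf{TQ}\to\mathsf{T}^*\mathsf{Q}$ is
$v\mapsto\mathbb{G}(v,\cdot)$, its inverse is $\mathbb{G}^\sharp$, and
$\nabla^{\mathbb{G}}$ is the Levi-Civita connection. The vectors annihilated
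by a subbundle $\mathcal{W}\subset\mathsf{T}^*\mathsf{Q}$ form the subbundle
$\mathrm{coann}(\mathcal{W})$. In coordinates, $(0,2)$-tensors are written
as matrices, and vectors and covectors as columns.

\section{Statement of the problem}\label{sec:problem}
A \emph{simple mechanical control system}
$\Sigma=(\mathsf{Q},\mathbb{G},V,\mathcal{W})$ consists of an
$n$-dimensional manifold $\mathsf{Q}$, a Riemannian metric $\mathbb{G}$, a
potential function $V$, and a subbundle
$\mathcal{W}\subset\mathsf{T}^*\mathsf{Q}$ of control forces. It has
\emph{one degree of underactuation} if $\mathcal{W}$ has rank $n-1$. With
$L=\frac12\mathbb{G}(\dot q,\dot q)-V(q)$, its equations of motion are
$\mathcal{E}(L)=u$, where $u\in\mathcal{W}$ and
\[
\mathcal{E}(L)=\frac{d}{dt}\frac{\partial L}{\partial\dot q}
-\frac{\partial L}{\partial q}
=\mathbb{G}^\flat\big(\nabla^{\mathbb{G}}_{\dot q}\dot q\big)+dV.
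\]
In coordinates, $\mathcal{E}(L)$ is the sum of $\mathbb{G}(q)\ddot q$,
$dV(q)$, and terms quadratic in $\dot q$.

Let $q_0$ be an \emph{equilibrium}, that is, $dV(q_0)=0$. In coordinates
centered at $q_0$, put $M=\mathbb{G}(q_0)$ and $H=\mathsf{Hess}(V)(q_0)$.
The linearization at the rest state $(q_0,0)$ is
\begin{equation}\label{eq:lin}
M\ddot q+Hq=u,\qquad u\in\mathcal{W}|_{q_0},
\end{equation}
and $\Sigma$ is \emph{linearly controllable} at $q_0$ if~(\ref{eq:lin}) is
controllable.

\begin{definition}\label{def:shaping}
Let $U$ be a neighborhood of $q_0$. A bundle map
$\ushp:\mathsf{T}U\to\mathcal{W}$ is an \emph{energy shaping feedback} if
there are a nondegenerate symmetric $(0,2)$-tensor field $\Gcl$ and a
function $\Vcl$ on $U$ such that $\mathcal{E}(L)=\ushp$ has the same
solutions as
\[
\mathcal{E}(\Lcl)=0,\qquad \Lcl=\tfrac12\Gcl(\dot q,\dot q)-\Vcl(q).
\]
It is \emph{stabilizing} at $q_0$ if, moreover, $d\Vcl(q_0)=0$ and
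$\Gcl^\sharp(q_0)\mathsf{Hess}^\flat(\Vcl)(q_0)$ is diagonalizable with
positive real eigenvalues.
\end{definition}

Both notions are those of~\cite{G}. Indeed, equating the accelerations in
the two equations gives
\[
\ushp=-\mathbb{G}^\flat\big(\nabla^{\Gcl}_{\dot q}\dot q
-\nabla^{\mathbb{G}}_{\dot q}\dot q\big)
-\big(\mathbb{G}^\flat\Gcl^\sharp\, d\Vcl-dV\big),
\]
which is the formula $\ushp=-\subscr{u}{kin}-\subscr{u}{pot}$
of~\cite[Definition~2.1]{G}. The eigenvalue condition is the sense in which
stabilization is established in~\cite[Theorem~4.3]{G}. It says that the
linearized closed loop splits into $n$ harmonic oscillators.

\section{A family of energy shaping feedbacks}\label{sec:basic}
The next proposition is the constant-coefficient case of the basic solutions
of~\cite{AK}. We verify it directly. The force $F$ is included only for the
sake of exponential stability.

\begin{proposition}\label{prop:basic}
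Suppose that $\mathcal{W}=\mathsf{span}\{dq^2,\ldots,dq^n\}$ in coordinates
centered at the equilibrium $q_0$. Let $\Mcl$ and $\Hcl$ be symmetric
matrices with the same first rows as $M$ and $H$, respectively, and with
$\Mcl$ invertible. Put $K=\Mcl-M$, $S=\Hcl-H$, and
\begin{equation}\label{eq:cl}
\Gcl(q)=\mathbb{G}(q)+K,\qquad \Vcl(q)=V(q)+\tfrac12q^TSq,
\end{equation}
so that $\Gcl(q_0)=\Mcl$, $d\Vcl(q_0)=0$ and
$\mathsf{Hess}(\Vcl)(q_0)=\Hcl$. Then, near $q_0$, this pair is produced by
an energy shaping feedback $\ushp$. Moreover, for any $\mathcal{W}$-valued
force $F(q,\dot q)$, the feedback $\ushp+\mathbb{G}\Gcl^{-1}F$ is
$\mathcal{W}$-valued and yields the closed loop $\mathcal{E}(\Lcl)=F$.
\end{proposition}

\begin{proof}
Since $\Lcl=L+\frac12\dot q^TK\dot q-\frac12q^TSq$, we have
\begin{equation}\label{eq:identity}
\mathcal{E}(\Lcl)=\mathcal{E}(L)+K\ddot q+Sq.
\end{equation}
Near $q_0$ the matrix $\Gcl$ is invertible, so $\mathcal{E}(\Lcl)=F$ can be
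written as $\ddot q=a_F(q,\dot q)$, where $a_F=a_0+\Gcl^{-1}F$. Define
\[
u_F=F-Ka_F-Sq.
\]
The first rows of $K$ and $S$ vanish, so $u_F$ is $\mathcal{W}$-valued.
By~(\ref{eq:identity}), the acceleration $\ddot q=a_F$ satisfies
$\mathcal{E}(L)=u_F$, and no other acceleration does, because $\mathbb{G}$
is invertible. Thus $\mathcal{E}(L)=u_F$ and $\mathcal{E}(\Lcl)=F$ have the
same solutions. Take $\ushp=u_0$, and note that
$u_F-u_0=F-K\Gcl^{-1}F=\mathbb{G}\Gcl^{-1}F$.
\end{proof}

\section{Stabilization with one degree of underactuation}\label{sec:main}
It remains to choose the matrices $\Mcl$ and $\Hcl$. We first use
controllability to normalize their prescribed first rows, and then we write
down the other entries.

\begin{proposition}\label{prop:coordinates}
Let $\Sigma$ have one degree of underactuation and be linearly controllable
at the equilibrium $q_0$. Then $n\geq2$, and there are coordinates centered
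at $q_0$ in which $\mathcal{W}=\mathsf{span}\{dq^2,\ldots,dq^n\}$ and the
first rows of $M$ and $H$ are
\[
(1,0,0,\ldots,0)\qquad\text{and}\qquad(h,1,0,\ldots,0),
\]
respectively, for some $h\in\mathbb{R}$.
\end{proposition}

\begin{proof}
Near $q_0$, the line bundle $\mathrm{coann}(\mathcal{W})$ is spanned by a
unit vector field $X$. The flow-box theorem, valid for any vector field that
does not vanish at $q_0$, gives coordinates centered at $q_0$ with
$X=\partial/\partial q^1$. Then
$\mathcal{W}=\mathsf{span}\{dq^2,\ldots,dq^n\}$ and $M_{11}=1$. Replace
$q^1$ by $\sum_jM_{1j}q^j$. This leaves $\partial/\partial q^1$ unchanged
and gives $\mathbb{G}^\flat(X)=dq^1$ at $q_0$, so the first row of $M$
becomes $(1,0,\ldots,0)$. With $h=H_{11}$, the first equation
of~(\ref{eq:lin}) now reads
\[
\ddot q^1+hq^1+\sum_{j\geq2}H_{1j}q^j=0.
\]
The sum is a nonzero linear form in $q^2,\ldots,q^n$, since otherwise the
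control would have no effect on $q^1$. A linear change of $q^2,\ldots,q^n$
makes this form equal to $q^2$, and does not alter the first row of $M$.
\end{proof}

The first assertion below is~\cite[Theorem~4.3]{G}, and the second is a
supplement to it.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a simple mechanical control system with one degree of
underactuation which is linearly controllable at the equilibrium $q_0$.
\begin{enumerate}
\item On a neighborhood of $q_0$ there is an energy shaping feedback
$\ushp$, with a possibly indefinite closed-loop metric, which is stabilizing
at $q_0$ in the sense of Definition~\ref{def:shaping}.
\item Adding to $\ushp$ a suitable $\mathcal{W}$-valued feedback, linear in
$\dot q$, makes $(q_0,0)$ a locally exponentially stable equilibrium of the
nonlinear system.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Use the coordinates of Proposition~\ref{prop:coordinates} and set
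\[
\sigma=6\omega^2-h,\qquad \alpha=h\sigma-\omega^4.
\]
Since $\alpha$ is a nonzero polynomial in $\omega$, we can fix $\omega>0$
with $\alpha\neq0$. Apply Proposition~\ref{prop:basic} to
\[
\Mcl=\begin{pmatrix}1&0&0\\0&1/\alpha&0\\0&0&I\end{pmatrix},\qquad
\Hcl=\begin{pmatrix}h&1&0\\1&\sigma/\alpha&0\\0&0&I\end{pmatrix},
\]
where $I$ is the identity matrix of size $n-2$, absent if $n=2$. We obtain
an energy shaping feedback with
\[
\Gcl^\sharp(q_0)\mathsf{Hess}^\flat(\Vcl)(q_0)=\Mcl^{-1}\Hcl
=\begin{pmatrix}h&1&0\\ \alpha&\sigma&0\\0&0&I\end{pmatrix}.
\]
The upper $2\times2$ block has trace $6\omega^2$ and determinant $\omega^4$.
Its eigenvalues $(3\pm2\sqrt2)\omega^2$ are positive and distinct, which
proves the first assertion.

2. Write $x=q^1$, $y=q^2$ and $z=(q^3,\ldots,q^n)$. In
Proposition~\ref{prop:basic}, take
\[
F=-\frac{\beta\dot x+4\omega\dot y}{\alpha}\,dy-\sum_{j\geq3}\dot q^j\,dq^j,
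\qquad \beta=4\omega(h-\omega^2).
\]
The closed loop $\mathcal{E}(\Lcl)=F$ has the linearization
$\Mcl\ddot q+\Hcl q=F$, that is,
\[
\ddot x+hx+y=0,\qquad
\ddot y+4\omega\dot y+\sigma y+\beta\dot x+\alpha x=0,\qquad
\ddot z+\dot z+z=0.
\]
The characteristic polynomial of the first two equations is
\[
(s^2+h)(s^2+4\omega s+\sigma)-(\beta s+\alpha)=(s+\omega)^4,
\]
and that of the last is $(s^2+s+1)^{n-2}$. All roots have negative real
part. By Lyapunov's linearization theorem~\cite[Chapter~4]{Khalil}, an
equilibrium of a smooth vector field whose linearization has this property
is locally exponentially stable.
\end{proof}

The signature of the closed-loop metric can be read off from these formulas.
It depends only on the sign of $h=\mathsf{Hess}(V)(q_0)(X,X)$, where $X$ is
a unit vector in $\mathrm{coann}(\mathcal{W})|_{q_0}$;
compare~\cite[Proposition~4.4]{G}.

\begin{proposition}\label{prop:signature}
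Consider the construction in the proof of Theorem~\ref{thm:main}. If $h>0$,
one may take $\omega=\sqrt h$. Then $\Mcl$ and $\Hcl$ are positive-definite,
$F$ is dissipative, and $(q_0,0)$ is Lyapunov stable under $\ushp$ alone. If
$h\leq0$, one may take any $\omega>0$, and $\Mcl$ has exactly one negative
eigenvalue.
\end{proposition}

\begin{proof}
For $\omega^2=h>0$ we have $\sigma=5h$, $\alpha=4h^2$ and $\beta=0$. Hence
$\Mcl$ is positive-definite and $\langle F;\dot q\rangle\leq0$. The upper
block of $\Hcl$ has first entry $h>0$ and determinant $\frac14$, so $\Hcl$
is positive-definite too. The energy
$E=\frac12\Gcl(\dot q,\dot q)+\Vcl(q)$, which is conserved under $\ushp$,
therefore has a strict local minimum at $(q_0,0)$, and stability follows. If
$h\leq0$, then $\sigma>0$ and $\alpha\leq-\omega^4<0$.
\end{proof}

\textbf{Remark.} For $h\leq0$ the energy $E$ is indefinite. In that case we
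do not assert Lyapunov stability of the nonlinear system under $\ushp$
alone, and no such statement is proved in~\cite{G}. Also, the force $F$ is
then not dissipative. No asymptotically stabilizing force could be, since
there are states arbitrarily close to $(q_0,0)$ with energy below
$E(q_0,0)$.

\section{Example}\label{sec:example}
Take $\mathsf{Q}=\mathbb{R}^2$, $q_0=0$,
$\mathcal{W}=\mathsf{span}\{dq^2\}$, and
\[
\mathbb{G}=\begin{pmatrix}1+(q^2)^2&0\\0&1+(q^1)^2\end{pmatrix},\qquad
V=-(q^1)^2+2q^1q^2+(q^2)^2.
\]
This is the system used in~\cite[Section~5]{G} to show that the closed-loop
metric in Theorem~\ref{thm:main} cannot always be positive-definite. The
coordinates $x=q^1$, $y=2q^2$ satisfy the conclusion of
Proposition~\ref{prop:coordinates} with $h=-2$. The choice $\omega=1$ gives
$\sigma=8$, $\alpha=-17$ and $\beta=-12$. In the original coordinates,
\[
\Gcl=\mathbb{G}-\tfrac{21}{17}\,dq^2\otimes dq^2,\qquad
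\Vcl=V-\tfrac{33}{17}(q^2)^2,\qquad
F=\tfrac{8}{17}(2\dot q^2-3\dot q^1)\,dq^2.
\]
The tensor $\Gcl$ is nondegenerate on the strip $|q^1|<2/\sqrt{17}$, and
\[
\Gcl^\sharp(q_0)\mathsf{Hess}^\flat(\Vcl)(q_0)
=\begin{pmatrix}-2&2\\-\tfrac{17}{2}&8\end{pmatrix}
\]
has eigenvalues $3\pm2\sqrt2$. With the force $F$, all four poles of the
linearized closed loop are at $-1$.

\section{Summary}
For a linearly controllable system with one degree of underactuation, we
obtained a local energy shaping feedback with stable linearization by adding
constant mass and stiffness matrices in the actuated coordinates. The
matching equations then reduce to the identity~(\ref{eq:identity}), and the
eigenvalue condition reduces to a $2\times2$ computation. This proves the
theorem of~\cite{G} without formal integrability, the $\lambda$-equations,
or a general eigenvalue assignment theorem. With an added velocity feedback,
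the same formulas give local exponential stability.

\begin{thebibliography}{10}

\bibitem{Andreev}
{\sc F.~Andreev, D.~Auckly, S.~Gosavi, L.~Kapitanski, A.~Kelkar, and
W.~White}, {\em Matching, linear systems, and the ball and beam},
Automatica, 38 (2002), pp.~2147--2152.

\bibitem{AK}
{\sc D.~Auckly and L.~Kapitanski}, {\em On the $\lambda$-equations for
matching control laws}, SIAM Journal on Control and Optimization, 41 (2002),
pp.~1372--1388. arXiv:math/0108070.

\bibitem{AKW}
{\sc D.~Auckly, L.~Kapitanski, and W.~White}, {\em Control of nonlinear
underactuated systems}, Communications on Pure and Applied Mathematics, 53
(2000), pp.~354--369.

\bibitem{BCLM}
{\sc A.~M. Bloch, D.~E. Chang, N.~E. Leonard, and J.~E. Marsden}, {\em
Controlled Lagrangians and the stabilization of mechanical systems. II.
Potential shaping}, IEEE Transactions on Automatic Control, 46 (2001),
pp.~1556--1571.

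\bibitem{BLM}
{\sc A.~M. Bloch, N.~E. Leonard, and J.~E. Marsden}, {\em Controlled
Lagrangians and the stabilization of mechanical systems. I. The first
matching theorem}, IEEE Transactions on Automatic Control, 45 (2000),
pp.~2253--2270.

\bibitem{Chang}
{\sc D.~E. Chang}, {\em On the method of interconnection and damping
assignment passivity-based control for the stabilization of mechanical
systems}, Regular and Chaotic Dynamics, 19 (2014), pp.~556--575.
arXiv:1301.4285.

\bibitem{G}
{\sc B.~Gharesifard}, {\em Stabilization of systems with one degree of
underactuation with energy shaping, a geometric approach}, SIAM Journal on
Control and Optimization, 49 (2011). arXiv:1002.2135; statement numbers
refer to the arXiv version.

\bibitem{GLM}
{\sc B.~Gharesifard, A.~D. Lewis, and A.-R. Mansouri}, {\em A geometric
framework for stabilization by energy shaping: Sufficient conditions for
existence of solutions}, Communications in Information and Systems, 8
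(2008), pp.~353--398.

\bibitem{GSZ}
{\sc S.~D. Grillo, L.~M. Salomone, and M.~Zuccalli}, {\em Explicit solutions
of the kinetic and potential matching conditions of the energy shaping
method}, arXiv:1810.00620, 2018.

\bibitem{Khalil}
{\sc H.~K. Khalil}, {\em Nonlinear Systems}, Prentice Hall, 3rd~ed., 2002.

\bibitem{Lewis}
{\sc A.~D. Lewis}, {\em Potential energy shaping after kinetic energy
shaping}, 45th IEEE Conference on Decision and Control, (2006),
pp.~3339--3344.

\bibitem{OSGB}
{\sc R.~Ortega, M.~W. Spong, F.~G\'omez-Estern, and G.~Blankenstein}, {\em
Stabilization of a class of underactuated mechanical systems via
interconnection and damping assignment}, IEEE Transactions on Automatic
Control, 47 (2002), pp.~1218--1233.

\bibitem{TA}
{\sc M.~Takegaki and S.~Arimoto}, {\em A new feedback method for dynamic
control of manipulators}, Journal of Dynamic Systems, Measurement, and
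Control, 103 (1981), pp.~119--125.

\bibitem{Zenkov}
{\sc D.~V. Zenkov}, {\em Matching and stabilization of linear mechanical
systems}, Mathematical Theory of Networks and Systems, (2002).

\end{thebibliography}
\end{document}
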